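# Large-step primal-dual methods complete well-conditioned low-rank matrices from a nearly optimal number of entries, without sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a family of prediction-correction primal-dual methods for nuclear norm matrix completion that contains the Chambolle–Pock method and singular value thresholding (SVT). Let $M$ be a $\mu$-incoherent $n\times n$ matrix of rank $d$ and bounded condition number, whose entries are observed independently with probability $p$. We start from zero, use a threshold comparable to the singular values of $M$, and replace $\|A^TA\|=1$ by $2p$ in the classical step-size condition. We prove that, with high probability, the methods converge linearly at a dimension-free rate once $pn^2\ge C\mu dn\log^7n$; for SVT, $\log^5n$ suffices. This sample size is optimal up to logarithmic factors, and every iteration uses the same entries. For thresholds between $C\|M\|_F\log n$ and $n\|M\|$, the number $2p$ can be lowered to $p$, with a slower rate. In contrast, fixed parameters that obey the classical condition need at least order $p^{-1/2}$ iterations.

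**Keywords** Prediction-correction method · Primal-dual hybrid gradient · Matrix completion · Sample complexity

## 1 Introduction

Our starting point is the linearly constrained problem

$$\min\{f(x)\mid Ax=b\},\tag{1}$$

where $f$ is convex and has a computable proximal operator. The primal-dual hybrid gradient (PDHG) method [21] alternates a proximal step of length $1/r$ in $x$ with a step of length $1/s$ in the multiplier. Much work has gone into making these steps longer. The extrapolated method of Chambolle and Pock [8] converges for $rs>\|A^TA\|$. With an extrapolation parameter $\theta>1/2$, the sharp condition is $rs>\frac{1+2\theta}{4}\|A^TA\|$ [3]. Ma, Bi and Gao [15] reached $rs>\frac14\|A^TA\|$ by adding a correction step (PC-PDHG). Alipour, Eslahchi and Hajarian [2] introduced a correction with four parameters (NPC-PDHG), which further reduced the iteration counts in their tests.

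The main test problem in [2] is matrix completion,

$$\min\{\|X\|_*\mid P_\Omega X=P_\Omega M\},\tag{2}$$

where $P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. The proximal operator of $\tau\|\cdot\|_*$ is the map $\mathcal D_\tau$ that replaces each singular value $\sigma$ by $\max\{\sigma-\tau,0\}$. Here $A^TA=P_\Omega$ has norm one, but its mean is $pI$ when entries are observed with probability $p$. This suggests that the steps could grow by the unbounded factor $1/p$. Indeed, Cai, Candès and Shen [4] run SVT with the heuristic step $1.2/p$, although their theorem requires a step below $2$. The possible gain is largest when $p$ is smallest. We therefore ask whether such steps work down to the sample size at which $M$ can be recovered at all.

For a $\mu$-incoherent $n\times n$ matrix of rank $d$, order $\mu dn\log n$ entries are necessary [7]. Problem (2) recovers $M$ at this size up to logarithmic factors [10, 11]; see [12, 19] for the optimal order. Guarantees for standard iterations that reuse all the entries at every step have been weaker. Singular value projection was analyzed with $\mu^4d^6n\log n$ entries [11]. Unregularized gradient descent was analyzed with a number of entries cubic [14] or quadratic [9] in $d$. These bounds also depend on the condition number.

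For Gaussian measurements, the quadratic dependence was removed in [17]. For completion, nonconvex algorithms with nearly optimal and optimal sample sizes were recently given in [5, 16], and one ingredient of [16] is a dual iteration with soft thresholding. We do not improve those sample bounds. Our subject is the standard convex splitting methods, which start at zero, repeat one fixed update on all observed entries, and are not told the rank. To our knowledge, no method of this kind was known to have a dimension-free rate at a sample size linear in $d$.

We treat the following family.

**Prediction-correction scheme for matrix completion**

**Input:** $\tau>0$, $a\in[0,1]$, $g>0$, $h\ge0$ and $g_0\in\mathbb R$.

**Initialization:** $Y^0=0$ and $W^0=g_0P_\Omega M$.

**Prediction:**

$$X^k=\mathcal D_\tau(Y^k).\tag{3a}$$

**Correction:**

$$W^{k+1}=W^k-gP_\Omega(X^k-M),\qquad Y^{k+1}=aX^k+W^{k+1}-hP_\Omega(X^k-M).\tag{3b}$$

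SVT is the case $a=h=g_0=0$. The Chambolle–Pock method has $a=1$, $g=1/(rs)$ and $h=\theta g$. PC-PDHG, and NPC-PDHG with the choice $\alpha=0$ made in all experiments of [2], also have this form with $a=1$ (Lemma 1). For a number $\ell>0$, consider the condition

$$|\ell h-a|<1-\ell g/2.\tag{4}$$

For SVT it says $\ell g<2$. For the Chambolle–Pock method it says $\theta>1/2$ and $rs>\frac{1+2\theta}4\ell$. The classical conditions are thus (4) with $\ell=\|A^TA\|=1$.

Let $M\in\mathbb R^{n_1\times n_2}$ be fixed, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_d$, and from now on put $n=n_1+n_2$. We assume that $M$ is *$\mu$-incoherent*: the orthogonal projectors onto its column and row spaces have diagonal entries at most $\mu d/n_1$ and $\mu d/n_2$. Each entry belongs to $\Omega$ independently with probability $p$. We assume $\tau\le n\sigma_1$ and set

$$\kappa=\frac{\sigma_1}{\min\{\sigma_d,\tau\}},\qquad \omega=1+\frac{\tau}{\sigma_d},\qquad \rho^2=\frac{\mu d}{\min\{n_1,n_2\}}.\tag{5}$$

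We use two sampling conditions:

$$p\ge C\kappa^2\rho^2\log^5n,\tag{6a}$$

$$p\ge C\kappa^2\omega^2\rho^2\log^7n.\tag{6b}$$

Theorem 1 assumes (4) with $\ell=2p$, together with (6a) if $a<1$ and (6b) if $a=1$. It shows that, with high probability, for all $k$,

$$\|X^k-M\|_F\le C\sqrt\omega\,\Big(1-\frac c\omega\Big)^k\|M\|_F,\qquad \operatorname{rank}X^k\le C\kappa^2d\log^4n.\tag{7}$$

The constants depend only on $a$, $pg$, $ph$ and $pg_0$. If $\sigma_1$, $\sigma_d$ and $\tau$ are comparable, relative accuracy $\varepsilon$ therefore takes $O(\log(1/\varepsilon))$ iterations and $O(\mu dn\log^7n)$ entries. Theorem 2 proves (7) under (6a) in the larger range $\ell=p$, provided $\tau\ge C\|M\|_F\log n$. This range includes SVT with step $1.2/p$.

The proof is a leave-one-out argument, a technique that we take from [1, 11, 14]. In [11, 14] one bounds the spectral norm of the sampling error along the iteration, which costs powers of $d$. We avoid that bound by two observations. First, leaving out a row is the same as running the unchanged method on data whose row is set to zero. Its effect can therefore be estimated by a contraction argument of the kind used in [2, 3, 15]. Second, a smoothed spectral projector of $Y^k$ satisfies a self-bounding inequality, with no spectral gap and no prior bound on its rank.

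Section 2 contains the preliminaries, and Section 3 proves Theorem 1. Section 4 treats the larger step-size range. Section 5 gives a lower bound for the classical step sizes, and Section 6 concludes.

## 2 Preliminaries

We first identify the methods mentioned above. For problem (2), NPC-PDHG with $\alpha=0$ reads

$$\tilde x^k=\mathcal D_{1/r}(x^k+A^Ty^k/r),\qquad \tilde y^k=y^k-(A\tilde x^k-b)/s,$$

$$x^{k+1}=\tilde x^k-\tfrac{1-w_1}{2r}A^T(y^k-\tilde y^k),$$

$$y^{k+1}=y^k-\tfrac{1-w_2}{s}\big(A(x^{k+1}+\tfrac12(\tilde x^k-x^k))-b\big)-\beta w_2(y^k-\tilde y^k).$$

PC-PDHG is the case $w_1=w_2=0$.

**Lemma 1** *Let $(x^0,y^0)=(0,0)$ and $c_i=(1-w_i)/(2rs)$. Then $X^k=\tilde x^k$ is generated by (3) with $\tau=1/r$, $a=1$ and*

$$g=c_2(2-c_1)+\frac{\beta w_2}{rs},\qquad h=c_1+c_2(1-c_1),\qquad g_0=-c_2.$$

*Proof* Put $v^k=A^Ty^k/r$ and $E^k=\tilde x^k-M$. Then $x^{k+1}=\tilde x^k-c_1P_\Omega E^k$, so $P_\Omega(x^{k+1}-M)=(1-c_1)P_\Omega E^k$ and

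$$v^{k+1}=v^k+c_2P_\Omega(x^k-M)-\Big(2c_2(1-c_1)+c_2+\frac{\beta w_2}{rs}\Big)P_\Omega E^k.$$

Now take $W^k=v^k+c_2P_\Omega(x^k-M)$ and $Y^k=x^k+v^k$. □

For example, $w_1=-1$ and $w_2=\beta=1$ give $g=h=1/(rs)$, and (4) becomes $rs>3\ell/4$. Similarly, the Chambolle–Pock method started at zero becomes (3), with $g_0=-(1+\theta)g$, through $X^k=x^k$ and $W^{k+1}=A^Ty^k/r+hP_\Omega(x^k-M)$.

Next we pass to symmetric matrices by replacing each $n_1\times n_2$ matrix $Z$ with $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. This commutes with $\mathcal D_\tau$, doubles ranks, and multiplies Frobenius norms by $\sqrt2$. We extend the sampling independently to the diagonal blocks, where all iterates vanish. So we may assume that $M$ is symmetric of order $n$, and that the indicators $\delta_{ij}=\delta_{ji}$ of $\Omega$ are independent Bernoulli$(p)$ variables for $i\le j$.

Let $P$ be the projector onto the range of $M$. Put $P^\perp=I-P$ and $\rho_l=\|Pe_l\|$. Then

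$$\rho_l\le\rho,\qquad \sum_l\rho_l^2=2d,\qquad \rho^2\ge1/n.$$

On symmetric matrices, let $P_TZ=Z-P^\perp ZP^\perp$. We write $\|\cdot\|$ for the spectral norm and $L=\log n$. We also put

$$\mathcal R=p^{-1}P_\Omega,\qquad \mathcal H=\mathcal R-\mathcal I,\qquad R_i=\operatorname{diag}(\delta_{i1}/p,\dots,\delta_{in}/p),$$

$$\langle B,B'\rangle_\Omega=\langle B,\mathcal RB'\rangle=\sum_iB_{i\cdot}R_i(B'_{i\cdot})^T,\qquad \|B\|_\Omega^2=\langle B,B\rangle_\Omega.$$

If $X=\mathcal D_\tau(Y)$ and $G=Y-X$, then $G\in\tau\partial\|X\|_*$, that is, $\|G\|\le\tau$ and $\langle G,X\rangle=\tau\|X\|_*$. For a second triple $(\bar Y,\bar X,\bar G)$ it follows that

$$\langle G-\bar G,X\rangle\ge0,\qquad \Gamma:=\langle G-\bar G,X-\bar X\rangle\ge0.\tag{8}$$

Set $\eta=pg$, $\chi=ph$ and $\zeta=pg_0$. In Sections 2–4, the letters $C$ and $c$ denote positive constants that depend only on $(a,\eta,\chi,\zeta)$. With $E^k=X^k-M$ and $V^k=X^k-X^{k-1}$, scheme (3) gives

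$$Y^1=(\zeta+\eta+\chi)\mathcal RM,\qquad Y^{k+1}-Y^k=aV^k-\mathcal R(\chi V^k+\eta E^k)\quad(k\ge1).\tag{9}$$

Condition (4) with $\ell=2p$ and with $\ell=p$ becomes, respectively,

$$|2\chi-a|<1-\eta,\tag{10a}$$

$$\gamma_0:=1-\eta/2-|\chi-a|>0.\tag{10b}$$

Since $|\chi-a|\le\frac12|2\chi-a|+\frac12$, (10a) implies (10b).

The only probabilistic tool we need is the following.

**Proposition 1** *Let $F,F'$ be fixed matrices with the same number of rows, at most $n^2$ columns, spectral norms at most one, and row norms at most $\varrho$. Let $R=\operatorname{diag}(\delta_j/p)$ with independent Bernoulli$(p)$ variables $\delta_j$, and put $\vartheta=\varrho\sqrt{L/p}$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-n^{-20}$,*

$$\|F^T(R-I)F'\|\le C_0(\vartheta+\vartheta^2).$$

*Proof* The matrix is a sum of independent centered terms $(\delta_j/p-1)F_{j\cdot}^TF'_{j\cdot}$. Each has norm at most $v=\varrho^2/p$, and both matrix variances have norm at most $v$. By the matrix Bernstein inequality [18, Theorem 1.6], the norm of the sum exceeds $t$ with probability at most $2n^2\exp(-t^2/(2v+2vt/3))$. □

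Let $0<\epsilon\le1$. We call a set of $n\times n$ matrices of norm at most one *$\epsilon$-balanced* if

$$\|F^T(R_i-I)F'\|\le\epsilon\quad\text{for every } i \text{ and all members } F,F'.$$

The set stays balanced if we add products $FB$, where $F$ is a member and $\|B\|\le1$. Summing over rows gives, for members $F,F'$ and arbitrary $B,B'$,

$$|\langle BF^T,\mathcal H(B'F'^T)\rangle|\le\epsilon\|B\|_F\|B'\|_F,\qquad \|BF^T\|_\Omega^2\le(1+\epsilon)\|B\|_F^2.\tag{11}$$

Since $\Omega$ is symmetric, the same bounds hold for the pair $FB$, $F'B'$.

**Lemma 2** *Fix $i$ and $\epsilon\le1$. Let $F_1,F_2,F_1',F_2'$ have norm at most one. Suppose that $\|F_j'^T(R_i-I)F_k'\|\le\epsilon$ and $\|F_j-F_j'\|\le\epsilon\sqrt p$ for $j,k\in\{1,2\}$. Then $\|F_1^T(R_i-I)F_2\|\le7\epsilon$.*

*Proof* We have $\|R_i^{1/2}(F_j-F'_j)\|\le\epsilon$ and $\|R_i^{1/2}F_j'\|\le\sqrt2$. Passing from the primed to the unprimed matrices therefore changes $F_1^TR_iF_2$ by at most $2\sqrt2\epsilon+\epsilon^2\le4\epsilon$. It changes $F_1^TF_2$ by at most $2\epsilon$. □

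The *smoothed projector* of a symmetric matrix $Y$ is

$$\Psi=\psi(Y),\qquad \psi(\lambda)=\min\{1,\ n^{|\lambda|/\tau-1}\}.$$

Let $X=\mathcal D_\tau(Y)$, and let $\Pi$ be the projector onto the range of $X$. Then $X=\Psi X=X\Psi$, $\Pi=\Psi\Pi$ and $\operatorname{rank}X\le\|\Psi\|_F^2$. If $Ye_l=0$, then $\Psi e_l=e_l/n$.

**Lemma 3** *For symmetric $Y,\bar Y$ we have $\|\Psi-\bar\Psi\|_F\le\frac L\tau\|Y-\bar Y\|_F$. If $\frac L\tau\|Y-\bar Y\|\le\frac12$, then also*

$$\|\Psi-\bar\Psi\|_F\le\frac{4L}\tau\|(Y-\bar Y)\Psi\|_F.$$

*Proof* Since $\log\psi$ is $L/\tau$-Lipschitz,

$$|\psi(\lambda)-\psi(\bar\lambda)|\le\tfrac L\tau|\lambda-\bar\lambda|\max\{\psi(\lambda),\psi(\bar\lambda)\}.$$

Let $(\lambda_i,u_i)$ and $(\bar\lambda_j,\bar u_j)$ be orthonormal eigensystems of $Y$ and $\bar Y$. Multiply this inequality for $(\lambda_i,\bar\lambda_j)$ by $|u_i^T\bar u_j|$, square, and sum. This gives the first claim, and also

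$$\|\Psi-\bar\Psi\|_F\le\tfrac L\tau\big(\|\Psi(Y-\bar Y)\|_F+\|(Y-\bar Y)\bar\Psi\|_F\big).$$

The last norm is at most $\|(Y-\bar Y)\Psi\|_F+\|Y-\bar Y\|\,\|\Psi-\bar\Psi\|_F$. Rearranging gives the second claim. □

## 3 Convergence analysis

Write $\Psi^k=\psi(Y^k)$ and $G^k=Y^k-X^k$. Lemmas 4–6 show that the method converges linearly as long as the $\Psi^k$ are balanced. Lemmas 7–9 show that balanced runs depend stably on the data. All six lemmas are deterministic. Theorem 1 then uses this stability to prove that balance persists.

**Lemma 4** *Suppose that $\{P,\Psi^j,\Psi^k\}$ is $\epsilon$-balanced and $\|P_T\mathcal HP_T\|\le\epsilon$. Then*

$$|\langle E^j,\mathcal HE^k\rangle|\le13\epsilon\|E^j\|_F\|E^k\|_F.$$

*Proof* Split each error as $E=P_TE+P^\perp EP^\perp$. Since $P^\perp E=P^\perp X=P^\perp X\Psi$,

$$P^\perp EP^\perp=(P^\perp E)(\Psi-P\Psi)^T,\qquad P_TE=EP+(P^\perp EP)^T.$$

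We bound the four pairings in units of $\epsilon\|E^j\|_F\|E^k\|_F$. The two tangent parts contribute at most $1$. By (11), the two normal parts contribute at most $4$. In a mixed pairing the normal part is symmetric, so $(P^\perp EP)^T$ may be replaced by $P^\perp EP$. Then (11) bounds each of the two mixed pairings by $4$. □

The next lemma is an explicit error bound for the nuclear norm; see [20] for general results of this type.

**Lemma 5** *Let $X,G$ be symmetric with $G\in\tau\partial\|X\|_*$, and put $\Phi=\tau\|M\|_*-\langle G,M\rangle$. Then*

$$0\le\Phi\le\frac{4\tau}{\sigma_d}\|X-M\|_F^2.$$

*Proof* Write $M=\sum_i\lambda_iu_iu_i^T$ with $\lambda_i\ne0$. Put $s_i=\operatorname{sign}\lambda_i$ and $J=\sum_is_iu_iu_i^T$. As $\|G\|\le\tau$, we have $\|Gu_i-\tau s_iu_i\|^2\le2\tau(\tau-s_iu_i^TGu_i)$. Hence

$$\Phi=\sum_i|\lambda_i|(\tau-s_iu_i^TGu_i)\ge\frac{\sigma_d}{2\tau}\|(G-\tau J)P\|_F^2\ge\frac{\sigma_d}{4\tau}\|P_T(G-\tau J)\|_F^2.$$

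The matrix $G'=\tau J+P^\perp GP^\perp$ lies in $\tau\partial\|M\|_*$, and $G-G'=P_T(G-\tau J)$. By (8),

$$\Phi=\langle G'-G,M\rangle\le\langle G-G',X-M\rangle\le(4\tau\Phi/\sigma_d)^{1/2}\|X-M\|_F.\qquad\square$$

We now combine a monotonicity inequality with a function-value inequality, as is customary in the multiplier analysis of algorithms [13].

**Lemma 6** *Assume (10b), and let $m\ge1$. Suppose that $\{P,\Psi^0,\dots,\Psi^m\}$ is $\epsilon$-balanced and $\|P_T\mathcal HP_T\|\le\epsilon$, where $\epsilon\le c$. Then $\|X^1\|_F\le C\|M\|_F$, and the first inequality in (7) holds for $k\le m$.*

*Proof* By (9) and (11),

$$\|X^1\|_F^2\le\langle X^1,Y^1\rangle\le C\|X^1\|_\Omega\|M\|_\Omega\le C\|X^1\|_F\|M\|_F.$$

For $1\le k<m$, (9) gives

$$G^{k+1}-G^k=-V^{k+1}-(\chi-a)V^k-\eta E^k-\mathcal H(\chi V^k+\eta E^k).$$

Put

$$S_k=\|E^{k-1}\|_F^2+\|E^k\|_F^2+\|E^{k+1}\|_F^2,\qquad D_k=\|V^k\|_F^2+\|V^{k+1}\|_F^2.$$

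By Lemma 4, the inner product of the $\mathcal H$-term with $V^{k+1}$ or $E^{k+1}$ has modulus at most $C\epsilon S_k$.

Let $\mathcal V_k=\frac\eta2\|E^k\|_F^2+\frac12(1-\frac\eta2)\|V^k\|_F^2$. We use $\langle G^{k+1}-G^k,V^{k+1}\rangle\ge0$ and the identity $2\langle E^k,V^{k+1}\rangle=\|E^{k+1}\|_F^2-\|E^k\|_F^2-\|V^{k+1}\|_F^2$. They give

$$\mathcal V_{k+1}-\mathcal V_k\le-\tfrac{\gamma_0}2D_k+C\epsilon S_k.\tag{12}$$

Let $\Phi_k=\tau\|M\|_*-\langle G^k,M\rangle$. By (8), $\Phi_{k+1}-\Phi_k\le\langle G^{k+1}-G^k,E^{k+1}\rangle$. Substitute $E^k=E^{k+1}-V^{k+1}$, and note that $|1-\eta|<1$ and $|\chi-a|<1$. Young's inequality gives

$$\Phi_{k+1}-\Phi_k\le-\tfrac\eta2\|E^{k+1}\|_F^2+\tfrac1\eta D_k+C\epsilon S_k.\tag{13}$$

Set $\mathcal L_k=\Phi_k+\frac4{\eta\gamma_0}\mathcal V_k$. Since $S_k\le C(\|E^{k+1}\|_F^2+D_k)$, (12) and (13) yield $\mathcal L_{k+1}\le\mathcal L_k-cS_k$ when $\epsilon$ is small. By Lemma 5,

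$$c\|E^k\|_F^2\le\mathcal L_k\le C\omega(\|E^k\|_F^2+\|E^{k-1}\|_F^2).$$

Thus $\mathcal L_{k+1}\le(1-c/\omega)\mathcal L_k$ and $\mathcal L_1\le C\omega\|M\|_F^2$, which proves the claim. □

Now run (3) a second time, with the same $\Omega$ and the same parameters, on a symmetric matrix $\bar M$. Bars denote the quantities of this run. Put $N=M-\bar M$ and $\Delta^k=X^k-\bar X^k$, so that $\Delta^0=0$. With $\Gamma^k$ as in (8), define

$$Q_j=\sum_{k=1}^j\Big[\Gamma^k+\|\Delta^k\|_F^2-a\langle\Delta^k,\Delta^{k-1}\rangle+\chi\langle\Delta^k,\Delta^{k-1}\rangle_\Omega-\frac\eta2\|\Delta^k\|_\Omega^2\Big].\tag{14}$$

**Lemma 7** *Let $m\ge0$ and $c_0>0$, and suppose that*

$$Q_j\ge c_0\|\Delta^j\|_F^2-\frac{c_0}{2m}\sum_{k=1}^j\|\Delta^k\|_F^2\qquad(1\le j\le m).\tag{15}$$

*Then $Y^{m+1}-\bar Y^{m+1}=a\Delta^m+\mathcal R\tilde Z$, where*

$$\|\Delta^m\|_F+\|\tilde Z\|_\Omega\le C(m+1)\|N\|_\Omega$$

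*and $C$ may also depend on $c_0$.*

*Proof* Define $Z^0=\zeta N$ and $Z^{k+1}=Z^k+\eta(N-\Delta^k)$. For $k\ge1$,

$$Y^k-\bar Y^k=a\Delta^{k-1}+\mathcal R\big(Z^k+\chi(N-\Delta^{k-1})\big).$$

So we may take $\tilde Z=Z^{m+1}+\frac\chi\eta(Z^{m+1}-Z^m)$, and the case $m=0$ is immediate.

Let $m\ge1$. We have $\langle\Delta^k,Y^k-\bar Y^k\rangle=\Gamma^k+\|\Delta^k\|_F^2$ and

$$\langle\Delta^k,Z^k\rangle_\Omega=\langle N,Z^k\rangle_\Omega+\frac{\|Z^k\|_\Omega^2-\|Z^{k+1}\|_\Omega^2}{2\eta}+\frac\eta2\|N-\Delta^k\|_\Omega^2.$$

Summing over $k$, we obtain

$$Q_j+\frac{\|Z^{j+1}\|_\Omega^2}{2\eta}=\frac{\|Z^1\|_\Omega^2}{2\eta}+\sum_{k=1}^j\Big\langle N,\ Z^k+\frac\eta2N+(\chi-\eta)\Delta^k\Big\rangle_\Omega.$$

Let $x=\max_{k\le m}\|\Delta^k\|_F$ and $z=\max_{k\le m+1}\|Z^k\|_\Omega$. Since $\Delta^k=N-(Z^{k+1}-Z^k)/\eta$, the right-hand side is at most $t:=Cm\|N\|_\Omega(\|N\|_\Omega+z)$. By (15),

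$$c_0\|\Delta^j\|_F^2+\frac{\|Z^{j+1}\|_\Omega^2}{2\eta}\le\frac{c_0}2x^2+t\qquad(1\le j\le m).$$

This gives first $x^2\le2t/c_0$, and then $z^2\le Ct$. Hence $z\le Cm\|N\|_\Omega$ and $x\le Cm\|N\|_\Omega$. □

To verify (15), we need a substitute for the inequality $\|Ax\|^2\le\|A^TA\|\|x\|^2$. The next lemma provides one, and it is the source of the number $2p$.

**Lemma 8** *For $j=1,2$, let $\Delta_j=X_j-\bar X_j$ be a difference of symmetric matrices. Suppose that the four range projectors $\Pi_j,\bar\Pi_j$ form an $\epsilon$-balanced set. Then, for $\Xi=\frac12(\Delta_1\pm\Delta_2)$ and $0<\gamma\le1$,*

$$\|\Xi\|_\Omega^2\le2(1+\gamma)^2\|\Xi\|_F^2+\frac{8\epsilon}{\gamma^2}\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big).$$

*Proof* Let $F=[\Pi_1,\bar\Pi_1,\Pi_2,\bar\Pi_2]$, so that $\|F^T(R_i-I)F\|\le4\epsilon$ for all $i$. We have $\Delta_j=\Pi_j\Delta_j+(I-\Pi_j)\Delta_j\bar\Pi_j$. Therefore $\Xi=FB+B'F^T$ with

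$$\|B\|_F^2+\|B'\|_F^2=\tfrac14(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2).$$

Put $\lambda=4\epsilon/\gamma$. Let $S$ be the spectral projector of $FF^T$ for the eigenvalues above $\lambda$, and split

$$\Xi=S\Xi+S^\perp\Xi S+S^\perp\Xi S^\perp.$$

The matrix $S$ is $F$ times a matrix of norm at most $\lambda^{-1/2}$, so $\{S\}$ is $\gamma$-balanced. The first two terms are orthogonal in the Frobenius inner product. By (11), their sum has $\Omega$-norm at most $\sqrt{2(1+\gamma)}\,\|\Xi\|_F$.

For the third term, $S^\perp F=F\tilde S$, where $\tilde S$ is the spectral projector of $F^TF$ for $[0,\lambda]$. Thus $\|R_i^{1/2}S^\perp F\|^2\le\lambda+4\epsilon\le8\epsilon/\gamma$ for all $i$, and

$$\|S^\perp\Xi S^\perp\|_\Omega^2\le\frac{8\epsilon}\gamma(\|B\|_F+\|B'\|_F)^2\le\frac{4\epsilon}\gamma(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2).$$

We conclude with $(x+y)^2\le(1+\gamma)x^2+2y^2/\gamma$. □

**Lemma 9** *Assume (10a), and let $m\ge1$. Suppose that $\{\Psi^k,\bar\Psi^k:k\le m\}$ is $\epsilon$-balanced, where $\epsilon\le c$ if $a<1$ and $\epsilon\le c/m$ if $a=1$. Then (15) holds, with $c_0$ depending only on $(a,\eta,\chi)$.*

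*Proof* Fix $j\le m$. For $1\le k\le j+1$, put $\Delta_k^\pm=\frac12(\Delta^k\pm\Delta^{k-1})$, with $\Delta^{j+1}$ replaced by zero. Dropping $\Gamma^k\ge0$ from (14) and rearranging gives

$$Q_j\ge\sum_{k=1}^{j+1}\Big[(1-a)\|\Delta_k^+\|_F^2-\big(\tfrac\eta2-\chi\big)\|\Delta_k^+\|_\Omega^2+(1+a)\|\Delta_k^-\|_F^2-\big(\tfrac\eta2+\chi\big)\|\Delta_k^-\|_\Omega^2\Big].\tag{16}$$

Condition (10a) says that $\eta-2\chi<1-a$ and $\eta+2\chi<1+a$. Apply Lemma 8, with a small constant $\gamma$, to each $\Omega$-norm that has a negative coefficient.

If $a<1$, both Frobenius terms keep positive coefficients, and $Q_j\ge(c-C\epsilon)\sum_{k\le j}\|\Delta^k\|_F^2$. If $a=1$, then $\chi>\eta/2$, so the $\Delta^+$ terms are nonnegative. Since $\Delta^-_{j+1}=-\Delta^j/2$, we get

$$Q_j\ge c\|\Delta^j\|_F^2-C\epsilon\sum_{k\le j}\|\Delta^k\|_F^2.$$

In both cases (15) follows. □

**Theorem 1** *Fix $a\in[0,1]$, $\eta>0$, $\chi\ge0$ and $\zeta\in\mathbb R$ with $|2\chi-a|<1-\eta$. There are $C,c>0$, depending only on these numbers, with the following property. Let $M$ be $\mu$-incoherent of rank $d$, and let $0<\tau\le n\sigma_1$. Let the entries be observed independently with a probability $p$ that satisfies (6a) if $a<1$ and (6b) if $a=1$. Run (3) with $(g,h,g_0)=(\eta,\chi,\zeta)/p$. Then, with probability at least $1-n^{-10}$, both inequalities in (7) hold for every $k\ge0$. On the same event, $W^k$ converges to a Lagrange multiplier which certifies that $M$ solves*

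$$\min\Big\{\tau\|X\|_*+\frac{1-a}2\|X\|_F^2\ \Big|\ P_\Omega X=P_\Omega M\Big\}.$$

*Proof* Put

$$K=\lceil C_1\omega L\rceil,\qquad \Lambda=C_2\kappa L^2,\qquad \epsilon=42C_0\Lambda\rho\sqrt{L/p}.$$

The constant $C_1$ is fixed first, as required in Step 3. Then $C_2\ge3$ is fixed, as required in Step 2. Finally, the constant in (6) is taken large. This makes $\epsilon$ as small as we wish, and also $\epsilon K$ when $a=1$. Since $p\le1$ and $\rho^2\ge1/n$, it also forces $n$ to be large, and gives

$$p^{-1}\le n,\qquad \kappa\le\sqrt n,\qquad \omega\le2n^{3/2},\qquad \|M\|_F/\tau\le n,\qquad K\le n^2.\tag{17}$$

*Step 1: the random event.* Let $M^{(l)}$ be $M$ with row and column $l$ set to zero. Let $Y^{k,l}$ and $\Psi^{k,l}$ be generated by (3) from $M^{(l)}$, with the same $\Omega$. By induction, row and column $l$ of $Y^{k,l}$ vanish, and this run does not involve $\delta_{l1},\dots,\delta_{ln}$. Hence the $\Psi^{k,l}$ are independent of $R_l$, and $\Psi^{k,l}e_l=e_l/n$.

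For each $l$ and each pair $F,F'\in\{P,\Psi^{0,l},\dots,\Psi^{K,l}\}$, we apply Proposition 1 conditionally on the other indicators. We obtain

$$\|F(R_l-I)F'\|\le C_0(\vartheta+\vartheta^2),\qquad \vartheta=\varrho\sqrt{L/p},\tag{18}$$

where $\varrho$ is the largest row norm of $F$ and $F'$.

In the standard orthonormal basis of the symmetric matrices, $\mathcal R$ is diagonal with independent entries, and the rows of $P_T$ have norm at most $\sqrt2\rho$. Proposition 1 therefore also gives $\|P_T\mathcal HP_T\|\le\epsilon$, an estimate that goes back to [6]. By (17), all these bounds hold together with probability at least $1-n^{-10}$. We work on this event.

*Step 2: the first $K$ iterations.* We prove by induction on $m\le K$ that

$$\|\Psi^k-\Psi^{k,l}\|_F\le\Lambda\rho_l\qquad\text{for all } k\le m \text{ and all } l.\tag{19}$$

For $m=0$ the left-hand side is zero.

Suppose that (19) holds for $m$. Comparing row $i$ of $\Psi^{k,l}$ with row $i$ of $\Psi^{k,i}$, we see that its norm is at most $1/n+2\Lambda\rho\le3\Lambda\rho$. So the right-hand side of (18) is at most $\epsilon/7$ for iteration indices up to $m$. For each $i$, the matrices $\Psi^k$ and $\Psi^{k,l}$ are within $2\Lambda\rho\le\epsilon\sqrt p/7$ of $\Psi^{k,i}$. By Lemma 2,

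$$\{P\}\cup\{\Psi^k,\Psi^{k,l}:k\le m,\ 1\le l\le n\}\quad\text{is } \epsilon\text{-balanced}.\tag{20}$$

Now let $m<K$, and take $\bar M=M^{(l)}$. Since $M_{l\cdot}=M_{l\cdot}P$,

$$\|N\|_\Omega^2\le2M_{l\cdot}R_lM_{l\cdot}^T\le4\sigma_1^2\rho_l^2.$$

By (20) and Lemmas 9 and 7, we have $Y^{m+1}-Y^{m+1,l}=a\Delta^m+\mathcal R\tilde Z$ with

$$\frac{4L}\tau\big(\|\Delta^m\|_F+\|\tilde Z\|_\Omega\big)\le\frac{CLK\sigma_1}\tau\rho_l\le\frac\Lambda3\rho_l.\tag{21}$$

The last inequality uses $\omega\sigma_1/\tau\le2\kappa$ and fixes $C_2$. The constant $C$ here does not depend on $C_2$. As $\|\mathcal R\tilde Z\|_F=p^{-1/2}\|\tilde Z\|_\Omega$, (21) implies $\frac L\tau\|Y^{m+1}-Y^{m+1,l}\|\le\frac12$.

Define the finite number

$$\nu=\max\Big\{1,\ \max_i\|R_i^{1/2}\Psi^{m+1}\|\Big\}.$$

Then

$$\|(\mathcal R\tilde Z)\Psi^{m+1}\|_F^2=\sum_i\|\tilde Z_{i\cdot}R_i\Psi^{m+1}\|^2\le\nu^2\|\tilde Z\|_\Omega^2.$$

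So Lemma 3 and (21) give

$$\|\Psi^{m+1}-\Psi^{m+1,l}\|_F\le\frac\nu3\Lambda\rho_l\qquad\text{for all } l.\tag{22}$$

It remains to bound $\nu$. By (22), every row of $\Psi^{m+1,l}$ has norm at most $1/n+\frac23\nu\Lambda\rho\le\nu\Lambda\rho$. We use (18), the inequality $1+C_0(\vartheta+\vartheta^2)\le(1+C_0\vartheta)^2$, and (22). For every $l$,

$$\begin{aligned}\|R_l^{1/2}\Psi^{m+1}\|&\le\|R_l^{1/2}\Psi^{m+1,l}\|+p^{-1/2}\|\Psi^{m+1}-\Psi^{m+1,l}\|\\&\le1+C_0\nu\Lambda\rho\sqrt{L/p}+\frac{\nu\Lambda\rho}{3\sqrt p}\le1+\epsilon\nu.\end{aligned}$$

Thus $\nu\le1+\epsilon\nu$, so $\nu\le2$. Now (22) gives (19) for $m+1$. In particular, (19) and (20) hold for $m=K$.

*Step 3: all later iterations.* We show by induction that $\|\Psi^k-\Psi^K\|_F\le1/n$ for all $k\ge K$. Suppose that this holds up to $k$. Since $1/n\le\epsilon\sqrt p$, Lemma 2 and (20) show that $\{P,\Psi^0,\dots,\Psi^k\}$ is $7\epsilon$-balanced. So Lemma 6 applies up to index $k$. By Lemma 3, (9) and (17),

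$$\|\Psi^{k+1}-\Psi^K\|_F\le\frac{CL}{\tau p}\sum_{j=K-1}^k\|E^j\|_F\le\frac{CL}{\tau p}\,\omega^{3/2}e^{-c(K-1)/\omega}\|M\|_F\le Cn^{6-cC_1}.$$

This is at most $1/n$ for large $C_1$, which completes the induction. Lemma 6 now gives the error bound in (7) for every $k$.

By (19), row $l$ of $\Psi^k$ has norm at most $1/n+\Lambda\rho_l$ when $k\le K$. Since $\sum_l\rho_l^2=2d$, we get $\operatorname{rank}X^k\le\|\Psi^k\|_F^2\le C\Lambda^2d$. The bound on $\Psi^k-\Psi^K$ extends this to $k>K$.

Finally, the errors are summable, so $W^k$ has a limit $W^\infty$ supported on $\Omega$. Passing to the limit in $G^k\in\tau\partial\|X^k\|_*$ gives $W^\infty-(1-a)M\in\tau\partial\|M\|_*$. This is the stated optimality condition. □

## 4 Extension to the larger step-size range

When the threshold is large, the terms $\Gamma^k$ that were dropped in (16) compensate for the factor two in Lemma 8.

**Lemma 10** *Assume (10b). For $1\le k\le j$, let $Y^k,\bar Y^k$ be any symmetric matrices whose smoothed projectors form an $\epsilon$-balanced set, with $\epsilon\le c$. Put $X^k=\mathcal D_\tau(Y^k)$ and $\bar X^k=\mathcal D_\tau(\bar Y^k)$, and define $Q_j$ by (14) with $\Delta^0=0$. If $\min\{\|X^k\|,\|\bar X^k\|\}\le c\tau/L$ for each $k$, then*

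$$Q_j\ge\frac{\gamma_0}2\sum_{k=1}^j\|\Delta^k\|_F^2.$$

*Proof* Fix $k$ and omit it from the notation. Suppose that $\|\bar X\|\le c\tau/L$; in the other case, use $\bar\Psi$ in place of $\Psi$. Write $\Delta=\Psi\Delta+B$, where

$$B=(I-\Psi)\Delta=-(I-\Psi)\bar X=B\bar\Psi.$$

Let $u_i$ be orthonormal eigenvectors of $Y$, and let $\lambda_i,x_i,g_i$ be the corresponding eigenvalues of $Y,X,G$. With similar notation for $\bar Y$,

$$\|B\|_F^2=\sum_{i,t}(1-\psi(\lambda_i))^2\bar x_t^2(u_i^T\bar u_t)^2,\qquad \Gamma=\sum_{i,t}(g_i-\bar g_t)(x_i-\bar x_t)(u_i^T\bar u_t)^2.$$

Every term of the second sum is nonnegative. A term of the first sum vanishes unless $|\lambda_i|<\tau$ and $\bar x_t\ne0$. In that case

$$(g_i-\bar g_t)(x_i-\bar x_t)\ge(\tau-|\lambda_i|)|\bar x_t|,\qquad (1-\psi(\lambda_i))^2\le\tfrac L\tau(\tau-|\lambda_i|).$$

Therefore $\|B\|_F^2\le\frac L\tau\|\bar X\|\,\Gamma\le c\Gamma$.

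By (11), $\|\Psi\Delta\|_\Omega\le\sqrt2\|\Delta\|_F$ and $\|B\|_\Omega\le\sqrt2\|B\|_F$. For two indices $k,k'$, we bound the pairing of the parts $\Psi\Delta$ by (11), and the other three pairings by the Cauchy–Schwarz inequality. This gives

$$|\langle\Delta^k,\mathcal H\Delta^{k'}\rangle|\le\epsilon\|\Delta^k\|_F\|\Delta^{k'}\|_F+6\|B^k\|_F\|\Delta^{k'}\|_F+3\|\Delta^k\|_F\|B^{k'}\|_F.$$

Insert $\mathcal R=\mathcal I+\mathcal H$ in (14) and use Young's inequality. We obtain

$$Q_j\ge\Big(\frac{3\gamma_0}4-C\epsilon\Big)\sum_{k\le j}\|\Delta^k\|_F^2+\sum_{k\le j}\big(\Gamma^k-C\|B^k\|_F^2\big),$$

and the claim follows when $c$ is small. □

**Theorem 2** *Fix $a\in[0,1]$, $\eta>0$, $\chi\ge0$ and $\zeta\in\mathbb R$ with $|\chi-a|<1-\eta/2$. There are $C,c>0$, depending only on these numbers, such that the conclusions of Theorem 1 hold whenever $M$ is $\mu$-incoherent of rank $d$, the sampling probability satisfies (6a), and*

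$$C\|M\|_F\log n\le\tau\le n\sigma_1.$$

*Proof* The proof of Theorem 1 needed (10a) and (6b), rather than (10b) and (6a), only to derive (15) from (20) through Lemma 9. We use Lemma 10 instead. For this it suffices to deduce from (20) that $\|X^j\|_F\le C_3\|M\|_F$ for $j\le m$, with $C_3$ depending only on $(a,\eta,\chi,\zeta)$.

We argue by induction on $j$, starting from $X^0=0$. Suppose that the bound holds for the indices below $j$. Lemma 10 applies to the pairs $(Y^k,Y^{k-1})$, $1\le k\le j$, for which $\Delta^k=V^k$. So the corresponding quantity $Q_j$ is nonnegative. Take the inner product of $Y^k-Y^{k-1}$, given by (9), with $V^k$, and sum over $k$. The result is

$$Q_j+\frac\eta2\|E^j\|_\Omega^2=\frac\eta2\|M\|_\Omega^2+(\zeta+\chi)\langle X^1,M\rangle_\Omega.$$

By (11) and Lemma 6, the right-hand side is at most $C\|M\|_F^2$, with $C$ independent of $C_3$. Lemma 4 gives $\|E^j\|_F^2\le2\|E^j\|_\Omega^2$. This closes the induction for a suitable $C_3$. □

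Theorem 2 covers SVT with step $\eta/p$ for every fixed $\eta\in(0,2)$. It covers the Chambolle–Pock method with $1/(rs)=\eta/p$ for all fixed $\theta>1/2$ and $0<\eta<4/(1+2\theta)$. The larger threshold slows the rate: for well-conditioned $M$, the smallest admissible $\omega$ is of order $\sqrt d\log n$.

## 5 Comparison with the classical step sizes

Within the family (3), no choice of threshold gives a dimension-free rate for fixed parameters that obey the classical condition.

**Theorem 3** *Fix $(a,g,h,g_0)$ satisfying (4) with $\ell=1$. There are $C,c>0$, depending only on these numbers, such that for all $M$, $\Omega$ and $\tau>0$,*

$$\|X^k\|_F\le Ck\|P_\Omega M\|_F\qquad(k\ge0).$$

*If $M\ne0$ and the entries are observed with probability $p$, then with probability at least $0.99$ we have $\|X^k-M\|_F\ge\frac12\|M\|_F$ for all $k\le cp^{-1/2}$.*

*Proof* Lemma 7 and (16) are algebraic. They remain valid with $\mathcal R=P_\Omega$ and $(\eta,\chi,\zeta)=(g,h,g_0)$, and then $\|\cdot\|_\Omega\le\|\cdot\|_F$. Condition (4) gives $g/2-h<1-a$ and $g/2+h<1+a$. So (16) yields $Q_j\ge c\|\Delta^j\|_F^2$. Lemma 7 with $\bar M=0$ proves the first claim. By Markov's inequality, $\|P_\Omega M\|_F^2\le100p\|M\|_F^2$ with probability at least $0.99$, which proves the second. □

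Consider a well-conditioned square matrix at the sample size of Theorem 1, with $\tau$ comparable to $\sigma_1$. Up to logarithmic factors, the classical steps need at least $\sqrt{n/(\mu d)}$ iterations to halve the error. The large steps need a bounded number.

We report no new computations, but Lemma 1 helps to interpret those of [2]. For PC-PDHG it gives $g=h=t(1-t/4)\le1$, where $t=1/(rs)$. So on problem (2), every choice $rs>1/4$ is a Chambolle–Pock iteration with step product at most one, up to the initial multiplier. The matrix completion parameters of NPC-PDHG in [2] give $g\approx1.49$ and $h\approx1.00$, while those used there for PC-PDHG give $g\approx1.00$. The ratio $1.49$ is close to the speed-up reported on the sparsest instances, for example $75$ against $50$ iterations. Both parameter sets fall under Theorem 3.

## 6 Conclusion

For randomly sampled, incoherent and well-conditioned matrices, with a threshold comparable to the singular values, the standard primal-dual methods tolerate steps of order $1/p$. They do so down to a sample size within logarithmic factors of the information-theoretic limit, and they then converge from zero at a dimension-free rate. No sample splitting, rank information or spectral initialization is needed.

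The results have three limitations. The sample size depends polynomially on $\kappa$, and on $\omega$ in (6b), whereas recovery by the convex program (2) needs no such factors. We prove the larger range $\ell=p$ only for large thresholds. Finally, we bound the rank of the iterates by $C\kappa^2d\log^4n$ rather than by $d$.
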